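\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\Int}{\mathtt{Int}}
\newcommand{\BiInt}{\mathtt{BiInt}}
\newcommand{\LB}{\mathbf{LBiInt}}
\newcommand{\LI}{\mathbf{LInt}}
\newcommand{\ex}{\mathbin{-\!\!<}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\ov}{\overline}
\newcommand{\Bl}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Exclusion Can Shorten\\ Intuitionistic Proofs Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bi-intuitionistic logic adds to intuitionistic logic an exclusion connective, dual to implication. The extension is conservative, so exclusion is never needed to prove an intuitionistic formula. We show that avoiding it can have exponential cost. We give explicit intuitionistic sequents that have proofs with $n^{O(1)}$ symbols in the standard bi-intuitionistic sequent calculus with cut, while their intuitionistic proofs need $2^{\Omega(n^{1/4})}$ lines, even with arbitrary cuts. Proofs may reuse lines, but the short proofs use no abbreviations, extension rule or substitution rule. We also show that the saving requires repeated interaction between the two connectives. If a bi-intuitionistic proof of these sequents has $N$ lines, and its formulae have at most $d$ alternating layers of implication and exclusion, then $d\log(N+n)=\Omega(n^{1/4})$.
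\end{abstract}

\section{Introduction}

In the Kripke semantics of propositional intuitionistic logic ($\Int$), an implication $\varphi\to\psi$ speaks about the successors of a world. Rauszer's bi-intuitionistic logic ($\BiInt$) \cite{rauszer} adds the exclusion $\varphi\ex\psi$, which speaks about its predecessors. The two logics have the same models, so they agree on formulae without exclusion.

The proof theory of $\BiInt$ is shaped by the interaction of these connectives. Uustalu observed that the valid sequent $p\vdash q,\ r\to((p\ex q)\wedge r)$ needs a cut in the standard calculus: see \cite{buisman,pinto}. Buisman and Gor\'e \cite{buisman} obtained a cut-free calculus by passing information in both directions through a derivation, and proved termination by bounding how often implication steps and exclusion steps can interleave. Kowalski and Ono \cite{kowalski} later showed that cuts on subformulae suffice in the standard calculus.

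These results show that the interaction can be kept under control. They do not say what is lost by controlling it. A proof with cuts may use lemmas that look backwards and forwards many times, even if its conclusion is intuitionistic. Can such lemmas do anything that intuitionistic lemmas cannot do about as cheaply?

We show that they can. We construct intuitionistic sequents $G_n\vdash H_n$ with the following properties.
\begin{enumerate}
\item They have $\BiInt$ proofs with $n^{O(1)}$ symbols (Theorem~\ref{thm:upper}).
\item Every $\BiInt$ proof with $N$ lines and interleaving depth $d$ satisfies $d\log(N+n)=\Omega(n^{1/4})$ (Theorem~\ref{thm:lower}). In particular, $\Int$ proofs need $2^{\Omega(n^{1/4})}$ lines.
\end{enumerate}
Here a proof is a sequence of sequents in the calculus with cut, with every formula written out in full.

The closest earlier work is by Hrube\v{s} and Je\v{r}\'abek; see \cite{tabatabai} for a survey. Hrube\v{s} \cite{hrubes07,hrubes09} proved exponential lower bounds on the number of lines in $\Int$ proofs by extracting monotone circuits from them. Our sequents are built from clique and colouring formulae, as his are, and our lower bound extends his method to proofs that also look backwards. Je\v{r}\'abek \cite{jerabek} showed that the substitution rule gives an exponential speed-up over extended Frege systems for $\Int$. He also showed that extended Frege systems simulate substitution in extensions of the modal logic $\mathtt{KB}$, whose modality is its own converse. His results suggest that a backward-looking connective should save \emph{lines}. But such simulations rely on abbreviations for exponentially long formulae. The main work in our upper bound is to do without these, and we know of no earlier speed-up of this kind for the number of symbols.

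Section~\ref{sec:syntax} fixes the logic, and Section~\ref{sec:calculus} gives the calculus and the sequents. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and can be read independently. Section~\ref{sec:conclusion} lists some open questions.

\section{Syntax and Semantics of $\BiInt$}\label{sec:syntax}

\begin{definition}[Syntax]
Formulae are built from atoms, $\top$ and $\bot$ using $\wedge$, $\vee$, $\to$ and $\ex$. We put $\neg\varphi:=\varphi\to\bot$. A formula is intuitionistic if it does not contain $\ex$.
\end{definition}

The connectives $\wedge$ and $\vee$ bind more tightly than $\to$.

\begin{definition}[Model]
A model is a non-empty set of worlds with a preorder $\preceq$ and an upward closed set of worlds for each atom. Forcing is pointwise for $\top,\bot,\wedge,\vee$, and
$$
\begin{array}{lll}
w\vDash\varphi\to\psi & \text{ iff } & \text{every } v\succeq w \text{ that forces } \varphi \text{ forces } \psi,\\
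w\vDash\varphi\ex\psi & \text{ iff } & \text{some } v\preceq w \text{ forces } \varphi \text{ and does not force } \psi.
\end{array}
$$
A world rejects the formulae that it does not force.
\end{definition}

Every formula is forced on an upward closed set. The words ``above'' and ``below'' refer to $\preceq$, so they allow equality.

\begin{definition}[Level]\label{def:level}
Atoms and constants have level $0$. Let $e$ be the larger of the levels of $\varphi$ and $\psi$. Then $\varphi\wedge\psi$ and $\varphi\vee\psi$ have level $e$. The level of $\varphi\to\psi$ is the least odd number $\geq e$, and the level of $\varphi\ex\psi$ is the least positive even number $\geq e$.
\end{definition}

Thus the level counts alternations between $\to$ and $\ex$. Intuitionistic formulae have level at most $1$, however deeply their implications are nested.

\section{The Sequent Calculus with Cut}\label{sec:calculus}

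\subsection{Sequents and Rules}

A sequent $\Gamma\vdash\Delta$ consists of two finite sets of formulae. It \emph{holds} in a model if every world that forces all of $\Gamma$ forces some member of $\Delta$. Figure~\ref{fig:rules} shows the standard calculus $\LB$, which is sound and complete for this semantics \cite{kowalski,pinto}. Its restriction to intuitionistic formulae is the usual multi-succedent calculus for $\Int$, which we call $\LI$.

\begin{figure}[t]
\small
\begin{gather*}
\varphi\vdash\varphi \qquad \bot\vdash \qquad \vdash\top \qquad
\frac{\Gamma\vdash\Delta}{\Gamma,\Gamma'\vdash\Delta,\Delta'} \qquad
(Cut)\ \frac{\Gamma\vdash\varphi,\Delta\quad\Gamma,\varphi\vdash\Delta}{\Gamma\vdash\Delta}\\[1ex]
(\wedge_L)\ \frac{\Gamma,\varphi,\psi\vdash\Delta}{\Gamma,\varphi\wedge\psi\vdash\Delta}\qquad
(\wedge_R)\ \frac{\Gamma\vdash\varphi,\Delta\quad\Gamma\vdash\psi,\Delta}{\Gamma\vdash\varphi\wedge\psi,\Delta}\\[1ex]
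(\vee_L)\ \frac{\Gamma,\varphi\vdash\Delta\quad\Gamma,\psi\vdash\Delta}{\Gamma,\varphi\vee\psi\vdash\Delta}\qquad
(\vee_R)\ \frac{\Gamma\vdash\varphi,\psi,\Delta}{\Gamma\vdash\varphi\vee\psi,\Delta}\\[1ex]
(\to_L)\ \frac{\Gamma\vdash\varphi,\Delta\quad\Gamma,\psi\vdash\Delta}{\Gamma,\varphi\to\psi\vdash\Delta}\qquad
(\to_R)\ \frac{\Gamma,\varphi\vdash\psi}{\Gamma\vdash\varphi\to\psi}\\[1ex]
({\ex}_L)\ \frac{\varphi\vdash\psi,\Delta}{\varphi\ex\psi\vdash\Delta}\qquad
({\ex}_R)\ \frac{\Gamma\vdash\varphi,\Delta\quad\Gamma,\psi\vdash\Delta}{\Gamma\vdash\varphi\ex\psi,\Delta}
\end{gather*}
\caption{The calculus $\LB$}
\label{fig:rules}
\end{figure}

\begin{definition}[Proof]
A proof is a sequence of sequents, called lines, each of which is an axiom or follows from earlier lines by a rule. A derivation may also use given sequents as assumptions. The \textbf{size} is the total number of symbols. The \textbf{interleaving depth} is the largest level of a formula that occurs.
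\end{definition}

A \emph{scheme} consists of finitely many premise sequents and a conclusion sequent. It is \emph{sound} if the conclusion holds in every model in which the premises hold. Its instances are obtained by substituting formulae for atoms.

\begin{lemma}[Schemes]\label{lem:scheme}
For a fixed sound scheme, the conclusion of each instance has a derivation from its premises whose size is linear in the size of the instance.
\end{lemma}
\begin{proof}
Let $\theta$ be the conjunction of the formulae $\bigwedge\Gamma'\to\bigvee\Delta'$ for the premises $\Gamma'\vdash\Delta'$, and let $\Gamma\vdash\Delta$ be the conclusion. Put $\Box\varphi:=\neg(\top\ex\varphi)$. A world forces $\Box^t\theta$ for all $t$ exactly when $\theta$ is forced throughout its connected component. By first-order compactness, $\Box^t\theta,\Gamma\vdash\Delta$ is valid for some $t$, and hence provable. Also $\vdash\Box\varphi$ follows from $\vdash\varphi$ by weakening, $({\ex}_L)$ and $(\to_R)$. So the scheme has a derivation, into which we substitute.\qed
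\end{proof}

\begin{example}
Write $\varphi\equiv\psi$ for the two sequents $\varphi\vdash\psi$ and $\psi\vdash\varphi$. We shall use the following schemes. The sequents $\varphi\ex\psi\vdash\chi$ and $\varphi\vdash\psi,\chi$ follow from each other. Exclusion distributes over $\vee$ in its first argument, and turns $\wedge$ into $\vee$ in its second. Finally,
\begin{equation}\label{eq:absorb}
\text{from } \chi\vdash\psi \text{ infer } (\varphi\ex\psi)\ex\chi\equiv\varphi\ex\psi .
\end{equation}
\end{example}

\subsection{The Sequents $G_n\vdash H_n$}

Let $n\geq4$ and $k=\lfloor\sqrt n\rfloor$. Let $D$ be the least prime with $D\geq(k+1)n$, and identify $\{1,\dots,D\}$ with the field $\FF_D$.

The atoms $p_{xy}=p_{yx}$ describe a graph on $n$ vertices. The atoms $r_i$ and $\bar r_i$, for $1\leq i\leq D$, describe a clique, with $\bar r_i$ standing in for the negation of $r_i$. We also name $(k+1)n$ of the indices $i$ by pairs $ax$, where $0\leq a\leq k$ and $x$ is a vertex. Let $\alpha(r,\bar r,p)$ be the conjunction of
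$$
r_i\vee\bar r_i,\qquad \bigvee_x r_{ax},\qquad \bar r_{ax}\vee\bar r_{bx},\qquad \bar r_{ax}\vee\bar r_{by}\vee p_{xy},
$$
over all $i$, $a\neq b$ and $x\neq y$. Note that $\alpha$ uses only $\wedge$ and $\vee$. The formula $\beta(p,q)$ describes a $k$-colouring. It is the conjunction of all $\bigvee_{j=1}^k q_{xj}$ and all $\neg(q_{xj}\wedge q_{yj}\wedge p_{xy})$ with $x\neq y$.

We use many copies of the atoms $r,\bar r,p$, one for each \emph{block} $c$ in
$$
\Bl:=\{0\}\cup\Bl_1\cup\dots\cup\Bl_{2D},\qquad\text{where } \Bl_g:=\{g\}\times\FF_D^3 .
$$

\begin{definition}[The sequents]\label{def:sequents}
With $c,c'$ ranging over $\Bl$, put
\begin{align*}
L_c&:=\beta(p^c,q)\wedge r^c_1\wedge\bar r^c_1\wedge\bigwedge_{c'\neq c}\bigwedge_i\neg(r^{c'}_i\wedge\bar r^{c'}_i),\\
H_n&:=\bigvee_c\neg L_c,\\
G_n&:=\bigwedge_c\alpha(r^c,\bar r^c,p^c)\wedge\bigwedge_{c\neq c'}(H_n\to\neg L_c\vee\neg L_{c'}).
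\end{align*}
\end{definition}

These formulae are intuitionistic and have size $n^{O(1)}$. We usually omit the subscript $n$. A world falsifying $G\vdash H$ would carry a $(k+1)$-clique in each block. For each $c$, it would see a world that colours the graph of block $c$, forgets the clique of that block, and remembers all the other cliques.

\section{Upper Bound}\label{sec:upper}

\subsection{Proof Outline}

Suppose some worlds falsify $G\vdash H$. A world that forces $L_0$ can look back at them using exclusion, as in Uustalu's example. If all those below it carry the same clique in block $0$, then it recovers that clique and finds a contradiction with its colouring.

We therefore thin out the falsifying worlds, one bit of the clique at a time. At stage $i$, a world whose $i$th bit is true withdraws if a surviving neighbour has that bit false. Some world always survives, and surviving neighbours eventually agree. This is the ruling set algorithm of distributed computing \cite{awerbuch}. Unfortunately, each stage mentions the previous one twice, so the obvious formula for the survivors has exponential size.

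Section~\ref{sec:selection} avoids the doubling. It stores the withdrawal signals of different stages at different worlds, so that a single formula holds all of them. Section~\ref{sec:cells} obtains these storage worlds from the blocks $c\neq0$.

We call a formula, proof or derivation \emph{short} if it has size $n^{O(1)}$. Each semantic argument in this section treats a bounded number of named formulae, \emph{including $G$ and $H$}, as atoms, and uses only sequents already derived about them. It thus verifies one of finitely many sound schemes, to which Lemma~\ref{lem:scheme} applies. Long conjunctions and disjunctions are handled one term at a time. Since lines can be reused, polynomially many such steps on short formulae form a short proof.

\subsection{Roots, Classes and Links}

\begin{definition}[Roots]
A root is a world that forces $G$ and rejects $H$. We write $X\sub Y$ for the sequent $G,X\vdash Y,H$, and $X\approx Y$ for $X\sub Y$ together with $Y\sub X$. We put $\up X:=(G\wedge X)\ex H$.
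\end{definition}

So $\sub$ is inclusion on roots, and $\up X$ is forced exactly above the roots that force $X$. The sequents $X\sub Y$ and $\up X\vdash Y$ follow from each other. We have $\up X\vdash G\wedge X$ and $X\approx\up X$, and $\up$ distributes over $\vee$. Distinct roots may be comparable.

\begin{definition}[Classes]
A class is a formula $T$ together with a complement $\ov T$ and short proofs of $T\wedge\ov T\sub\bot$ and $\top\sub T\vee\ov T$. Two classes $T,T'$ are disjoint if $T\wedge T'\sub\bot$ has a short proof.
\end{definition}

Conjunctions and disjunctions of classes have their De Morgan complements. Comparable roots lie in the same classes.

\begin{definition}[Links]
Let $F$ be a class. Two roots are $F$-linked if they lie below a common world $w$ such that either $w$ is a root, or all roots below $w$ lie in $F$. We put
$$[F]X:=(G\ex(X\vee H))\to H\wedge\up\ov F .$$
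\end{definition}

A root forces $[F]X$ exactly when all roots $F$-linked to it force $X$. Hence $[F]$ preserves $\sub$, and we have $[F]X\sub X$ and $[F]\top\approx\top$. If $T$ is $F$ or is a class disjoint from $F$, then no $F$-link leaves $T$. For such $T$ we may therefore
\begin{equation}\label{eq:local}
\text{from } T\wedge X\approx T\wedge X' \text{ infer } T\wedge[F]X\approx T\wedge[F]X' .
\end{equation}

\subsection{Selection with Short Formulae}\label{sec:selection}

In this subsection $i,j$ range over $1,\dots,D$, and all given formulae are short. We assume pairwise disjoint classes $E,P_1,\dots,P_D,Q_1,\dots,Q_D$, further classes $S_i$, and formulae $C$ and $J_i$. Put
$$O:=\up\ov E,\qquad I_i:=\up\,\ov{(E\wedge S_i)\vee P_i}.$$
We also assume short proofs of
\begin{gather}
\up\,\ov{(E\wedge\ov{S_i})\vee Q_i}\vdash J_i,\qquad\quad G,H\vdash J_i,J_j\quad(i\neq j),\label{eq:channels}\\
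C\sub E,\qquad C\wedge S_i\wedge(O\to I_i)\sub\bot,\qquad C\wedge\ov{S_i}\wedge(O\to J_i)\sub\bot.\label{eq:core}
\end{gather}

The roots in $C$ are the candidates, and the $S_i$ are their bits. The roots in $P_i$ and $Q_i$ store the signal of stage $i$. Signals are read through worlds that reject $I_i$, and written through worlds that reject $J_i$. Condition \eqref{eq:core} says that each candidate is connected to the storage it needs. Disjointness and \eqref{eq:channels} give
\begin{equation}\label{eq:basic}
\begin{gathered}
O\vdash\up P_i,I_i,\qquad O\vdash\up Q_i,J_i,\qquad \up Q_j\vdash I_i,\qquad \up P_j\vdash J_i,\\
\up P_j\vdash I_i\quad\text{and}\quad\up Q_j\vdash J_i\qquad(j\neq i).
\end{gathered}
\end{equation}

For a short formula $Z$, define
$$
R_i:=O\to\up(P_i\wedge Z)\vee I_i,\qquad A_i:=C\wedge\bigwedge_{j<i}R_j,\qquad W_i:=(\up A_i\wedge O)\ex J_i ,
$$
where we also allow $i=D+1$ in $A_i$. We write $A_i(Z)$ when $Z$ varies. On $P_i$, the formula $Z$ means ``no signal at stage $i$'', and $A_i$ describes the candidates that reach stage $i$.

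We first collect all the $W_i$ in a formula with just \emph{one} occurrence of $Z$. Put $P:=\bigvee_jP_j$, and for $i\leq D+1$ put $N_i:=H\wedge\bigwedge_{j<i}J_j$. Define
\begin{align*}
X_1&:=\up(P\wedge Z),\\
U_i&:=\Bigl(O\to X_i\vee\bigl(N_i\wedge\textstyle\bigwedge_{j<i}I_j\bigr)\Bigr)\wedge(\up C\vee O),\\
X_{i+1}&:=\bigl((U_i\ex N_i)\wedge O\bigr)\ex N_{i+1}.
\end{align*}

\begin{lemma}[Writing]\label{lem:write}
For $i\leq D+1$ there is a short proof of $X_i\equiv X_1\vee\bigvee_{j<i}W_j$.
\end{lemma}
\begin{proof}
We have $X_1\vdash O$ and $W_j\vdash\up A_j\wedge O$. Since $A_j\sub E$, we also have $\up A_j\wedge O\vdash H$. By \eqref{eq:basic}, $W_j\vdash\up Q_j$. The case $i=1$ is trivial, so assume the equivalence for some $i\leq D$. We first derive
\begin{equation}\label{eq:U}
U_i\approx(P\wedge Z)\vee A_i .
\end{equation}
A root outside $E$ forces $O$ and rejects $N_i$ and every $W_j$. So there $U_i$ agrees with $X_i$, and hence with $P\wedge Z$. A root in $E$ rejects $O$, so there the second conjunct of $U_i$ agrees with $C$. By distributivity, the first conjunct is the conjunction of:
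\begin{enumerate}
\item $O\to X_i\vee H$, which every root in $E$ forces;
\item $O\to X_i\vee I_j$ for $j<i$, which is equivalent to $R_j$ by \eqref{eq:basic};
\item $O\to X_i\vee J_j$ for $j<i$, which follows from $\up A_j$, since $\up A_j\wedge O\vdash W_j,J_j$.
\end{enumerate}
As $A_i\vdash A_j$ for $j<i$, the formula $U_i$ agrees with $A_i$ on $E$. This proves \eqref{eq:U}.

Let $V:=U_i\ex N_i$. We have $X_i\vee\up A_i\vdash U_i$. By \eqref{eq:absorb}, excluding $N_i$ leaves each of $X_1$, $\up A_i$ and $W_j$ with $j<i$ unchanged. Hence
\begin{equation}\label{eq:Vlow}
X_i\vee(\up A_i\wedge O)\vdash V\wedge O .
\end{equation}
In the other direction, $V\vdash U_i$ gives $V\wedge O\vdash X_i,N_i$. Since $U_i\vdash G$, \eqref{eq:U} gives $U_i\vdash X_1,\up A_i,H$. By \eqref{eq:channels} we have $G,H\vdash N_i,J_i$. So $({\ex}_L)$ gives $V\vdash X_1,\up A_i,J_i$. Combining these with $N_{i+1}\equiv N_i\wedge J_i$ yields
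\begin{equation}\label{eq:Vup}
V\wedge O\vdash X_i\vee(\up A_i\wedge O),\ N_{i+1}.
\end{equation}
From \eqref{eq:Vlow}, \eqref{eq:Vup} and \eqref{eq:absorb} we obtain
$$
X_{i+1}\equiv X_i\vee\bigl((\up A_i\wedge O)\ex N_{i+1}\bigr)\equiv X_i\vee\bigvee_{j\leq i}\bigl((\up A_i\wedge O)\ex J_j\bigr),
$$
where the second step uses $\up A_i\wedge O\vdash H$. A term with $j<i$ entails $W_j$, and the term with $j=i$ is $W_i$.\qed
\end{proof}

Next we carry each signal from $Q_i$ through $E$ to $P_i$, resetting $E$ after each use. Put $F_i:=E\vee P_i\vee Q_i$, and define
$$
Y_1:=E\vee\bigl(X_{D+1}\to\textstyle\bigwedge_jJ_j\bigr),\qquad Y_{i+1}:=E\vee[F_i]^3Y_i,\qquad \Phi(Z):=Y_{D+1}.
$$
The argument $Z$ occurs once in $\Phi(Z)$. So applying $\Phi$ \emph{adds} $n^{O(1)}$ symbols to a formula.

\begin{lemma}[Propagation]\label{lem:propagate}
For short $Z,Z'$ there are short derivations of:
\begin{enumerate}
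\item $Q_i\wedge Y_1\sub(\up A_i\wedge O\to J_i)$ and $P_i\wedge\Phi(Z)\sub[F_i]^3Y_1$;
\item $P_i\wedge\Phi(Z)\approx P_i\wedge\Phi(Z')$, from the assumption $A_i(Z)\approx A_i(Z')$;
\item $P_i\sub\Phi(Z)$, from the assumption $\up A_i\vdash J_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, a root in $P_i\vee Q_i$ forces $J_j$ for $j\neq i$. Also $X_1$ and all $W_j$ with $j\neq i$ entail $J_i$. So by Lemma~\ref{lem:write}, on these roots $Y_1$ agrees with $W_i\to J_i$, which is equivalent to $\up A_i\wedge O\to J_i$. This gives the first sequent in (1).

We have $Y_{j+1}\sub Y_j$ for all $j$. Hence $\Phi(Z)\sub Y_{i+1}$ and $Y_i\sub Y_1$, which give the second sequent in (1).

For (2), the two versions of $Y_1$ agree on $F_i$. This agreement passes from $Y_j$ to $Y_{j+1}$. On $E$ both versions are true. On $P_i\vee Q_i$ we use \eqref{eq:local}, with $T=F_i$ if $j=i$ and $T=P_i\vee Q_i$ otherwise. For (3), $Y_1$ agrees with $\top$ on $F_i$, and the same induction applies.\qed
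\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Under the assumptions of this subsection, there is a short formula $A$ such that:
\begin{enumerate}
\item $A\sub C$ and all the sequents $\up(A\wedge S_i),\up(A\wedge\ov{S_i})\vdash O$ have short proofs;
\item $C\sub\bot$ has a short derivation from $A\sub\bot$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_0:=\bot$ and $Z_{t+1}:=\Phi(Z_t)$. These formulae are short for $t\leq D+1$. The formula $A_i(Z)$ depends only on the $\up(P_j\wedge Z)$ with $j<i$. So induction on $t$, using Lemma~\ref{lem:propagate}(2), gives $P_i\wedge Z_t\approx P_i\wedge Z_{t+1}$ for $i\leq t$. Now fix $Z:=Z_D$ and $A:=A_{D+1}(Z)$. We have $A\sub C$, and for every $i$,
\begin{equation}\label{eq:fix}
P_i\wedge Z\approx P_i\wedge\Phi(Z).
\end{equation}

For (1), suppose a world rejects $O$ and lies above roots $u\vDash A\wedge S_i$ and $u'\vDash A\wedge\ov{S_i}$. Then $u$ and $u'$ are $F_i$-linked.
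\begin{itemize}
\item By \eqref{eq:core}, some $w\succeq u$ forces $O$ and rejects $I_i$. Since $u\vDash R_i$, some root $v\preceq w$ forces $P_i\wedge Z$. It is $F_i$-linked to $u$. By \eqref{eq:fix} and Lemma~\ref{lem:propagate}(1), $v\vDash[F_i]^3Y_1$.
\item By \eqref{eq:core}, some $w'\succeq u'$ forces $O$ and rejects $J_i$. Some root $v'\preceq w'$ then lies in $Q_i$, and it is $F_i$-linked to $u'$. Since $w'\vDash\up A_i$, Lemma~\ref{lem:propagate}(1) shows that $v'$ rejects $Y_1$.
\end{itemize}
The path $v,u,u',v'$ has three links, so this is a contradiction.

For (2), we derive $A_i\sub\bot$ from $A_{i+1}\sub\bot$. Roots in $E\wedge\ov{S_i}$ force $I_i$, and hence $R_i$. So $A_i\wedge\ov{S_i}\sub\bot$, and thus $A_i\sub E\wedge S_i$. By \eqref{eq:channels}, $\up A_i\vdash J_i$. Lemma~\ref{lem:propagate}(3) and \eqref{eq:fix} now give $P_i\sub Z$. By \eqref{eq:basic} we get $\vdash R_i$, so $A_i\sub A_{i+1}\sub\bot$. After $D$ steps we reach $A_1$, which is $C$.\qed
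\end{proof}

\subsection{Finding the Storage Classes}\label{sec:cells}

We now use the particular form of $G$ and $H$, and three standard facts about classical proofs with cut. First, the pigeonhole principle has polynomial-size proofs \cite{buss}. Second, so do the propositional translations of all $\Sigma^B_0$ theorems of the counting theory $\mathbf{VTC}^0$ \cite{cook}. Third, Glivenko's translation turns a classical refutation of a set of formulae into an intuitionistic one of polynomially related size.

\begin{lemma}[Recovery]\label{lem:recover}
For every short $X$ and every block $c$, there is a short proof of
$$X\wedge\bigwedge_i\bigl(\up(X\wedge r^c_i)\wedge\up(X\wedge\bar r^c_i)\to\neg L_c\bigr)\sub\bot .$$
\end{lemma}
\begin{proof}
Put $\rho_i:=\up(X\wedge r^c_i)$ and $\bar\rho_i:=\up(X\wedge\bar r^c_i)$. Since $\alpha$ uses only $\wedge$ and $\vee$, we have $X\sub\alpha(\rho,\bar\rho,p^c)$. Classically, $\alpha$, $\beta$ and the formulae $\neg(r_i\wedge\bar r_i)$ assign distinct colours out of $k$ to $k+1$ clique members. By the pigeonhole principle and Glivenko's translation, they have a short intuitionistic refutation. Writing $\rho,\bar\rho,p^c$ for $r,\bar r,p$ throughout it gives
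$$\alpha(\rho,\bar\rho,p^c),\ \{\neg(\rho_i\wedge\bar\rho_i)\}_i,\ L_c\vdash\bot .$$
Hence $\alpha(\rho,\bar\rho,p^c),\{\rho_i\wedge\bar\rho_i\to\neg L_c\}_i\vdash\neg L_c$, and $\neg L_c\vdash H$.\qed
\end{proof}

Put $M_{c,i}:=\up r^c_i\wedge\up\bar r^c_i\to\neg L_c$. Taking $X=\top$ gives
\begin{equation}\label{eq:split}
\textstyle\bigwedge_iM_{c,i}\sub\bot .
\end{equation}
Informally, each root has a neighbour that differs from it in block $c$. We do not know at which bit, but polynomially many guesses will suffice. Let $\Omega$ be the set of the $D^4$ affine maps $\omega:\FF_D^3\to\FF_D$. For a block $c=(g,x)$, write $\omega(c)$ for $\omega(x)$.

\begin{lemma}[Guessing]\label{lem:guess}
The following formulae, in atoms $m_{c,i}$, have a short classical refutation:
$$\neg\bigwedge_im_{c,i}\quad(c\neq0),\qquad\qquad\neg\bigwedge_{g=1}^{2D}\neg\bigwedge_{c\in\Bl_g}m_{c,\omega(c)}\quad(\omega\in\Omega).$$
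\end{lemma}
\begin{proof}
This is the usual second moment argument. Let $\lambda(c)$ be the least $i$ such that $m_{c,i}$ is false. Let $\nu_g(\omega)$ be the number of $c\in\Bl_g$ with $\omega(c)=\lambda(c)$. Prescribing one value of an affine map leaves $D^3$ maps, and prescribing values at two distinct points leaves $D^2$. Hence
$$\sum_\omega\nu_g(\omega)=D^6,\qquad\sum_\omega\nu_g(\omega)(\nu_g(\omega)-1)=D^8-D^5,$$
and so $\sum_\omega(\nu_g(\omega)-D^2)^2=D^6-D^5$. Thus fewer than $D^2$ maps have $\nu_g(\omega)=0$. Since $2D\cdot D^2\leq D^4$, some $\omega$ has $\nu_g(\omega)>0$ for every $g$, which contradicts the formula for $\omega$. The argument uses only bounded sums of polynomially bounded numbers, so it can be carried out in $\mathbf{VTC}^0$.\qed
\end{proof}

\begin{lemma}\label{lem:seed}
For $\omega\in\Omega$, put $C_\omega:=\bigwedge_g\bigl(\bigl(\bigwedge_{c\in\Bl_g}M_{c,\omega(c)}\bigr)\to H\bigr)$. Then $C_\omega\sub\bot$ has a short proof.
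\end{lemma}
\begin{proof}
Each $r^c_i$ is a class with complement $\bar r^c_i$, because $r^c_i,\bar r^c_i\vdash\neg L_{c'}$ for $c'\neq c$. So a short classical formula in the atoms $r^c_i$ defines a class: take its negation normal form and replace $\neg r^c_i$ by $\bar r^c_i$. Classical proofs about these formulae translate line by line into proofs of inclusions $\sub$. If such a class $T$ does not mention block $c$, then induction on $T$ gives $T,\ov T,L_c\vdash\bot$. Hence
\begin{equation}\label{eq:rigid}
\up T,\up\ov T\vdash\neg L_c .
\end{equation}
That is, all roots below a world that rejects $\neg L_c$ agree on $T$.

We sort roots by a Hamming code syndrome. Give the blocks $c\neq0$ distinct non-zero codes $\hat c\in\FF_2^b$, where $b=\lceil\log_2|\Bl|\rceil$, and put
$$\sigma:=\sum_{c\neq0}r^c_{\omega(c)}\,\hat c .$$
Let $\sigma_c$ be the same sum without the term for $c$. Parities have short formulae, and the identity $\sigma=\sigma_c+r^c_{\omega(c)}\hat c$ has short classical proofs. Fix $a\in\FF_2^b$. Let $E$ be the class ``$\sigma=a$'' and $E_c$ the class ``$\sigma=a+\hat c$''. Put
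\begin{gather*}
P_i:=\bigvee_{c\in\Bl_i}E_c,\qquad Q_i:=\bigvee_{c\in\Bl_{D+i}}E_c,\qquad S_i:=r^0_i,\qquad C:=E\wedge C_\omega,\\
J_i:=\up\,\ov{(E\wedge\ov{S_i})\vee Q_i}\ \vee\bigwedge_{c\in\Bl_{D+i}}\neg L_c .
\end{gather*}
The classes $E,P_i,Q_i$ are pairwise disjoint. Condition \eqref{eq:channels} follows from the definition of $J_i$ and the implications in $G$.

To check \eqref{eq:core}, let $c\in\Bl_i$, and let $u$ be a root in $E\wedge S_i$ that rejects $M_{c,\omega(c)}$. Some $w\succeq u$ rejects $\neg L_c$ and lies above two roots that differ on $r^c_{\omega(c)}$. By \eqref{eq:rigid}, all roots below $w$ agree with $u$ on $S_i$, on ``$\sigma_c=a$'' and on ``$\sigma_c=a+\hat c$''. So they all lie in $(E\vee E_c)\wedge S_i$, and $w$ rejects $I_i$. One of the two differing roots lies in $E_c$, so $w$ forces $O$. We have shown
$$E\wedge S_i\wedge(O\to I_i)\sub M_{c,\omega(c)}\qquad(c\in\Bl_i).$$
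The same argument gives $E\wedge\ov{S_i}\wedge(O\to J_i)\sub M_{c,\omega(c)}$ for $c\in\Bl_{D+i}$. Here $w$ rejects the second disjunct of $J_i$ because it rejects $\neg L_c$. Condition \eqref{eq:core} now follows from the definition of $C_\omega$.

Let $A$ be the formula from Lemma~\ref{lem:select}. Since $E$ does not mention block $0$, \eqref{eq:rigid} gives $\up E,O\vdash\neg L_0$. With Lemma~\ref{lem:select}(1), this yields
$$\up(A\wedge r^0_i),\ \up(A\wedge\bar r^0_i)\vdash\neg L_0$$
for every $i$. Lemma~\ref{lem:recover} gives $A\sub\bot$, and Lemma~\ref{lem:select}(2) gives $E\wedge C_\omega\sub\bot$. The $n^{O(1)}$ choices of $a$ cover all roots, so $C_\omega\sub\bot$.\qed
\end{proof}

\subsection{Main Upper Bound Proof}

\begin{theorem}[Upper bound]\label{thm:upper}
The sequents $G_n\vdash H_n$ have $\LB$ proofs of size $n^{O(1)}$.
\end{theorem}
\begin{proof}
By Glivenko's translation, the formulae of Lemma~\ref{lem:guess} have a short $\LI$ refutation, which we may assume has no other atoms. Apply Friedman's translation to it: replace $\bot$ by $H$ and $m_{c,i}$ by $M_{c,i}\vee H$, and add $H$ to every succedent. Each resulting formula $\varphi$ has a short proof of $H\vdash\varphi$. We can therefore cut away the added $H$ before each use of $(\to_R)$, and the result expands to a short proof.

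This proof derives $H$ from formulae equivalent to $(\bigwedge_iM_{c,i})\to H$ for $c\neq0$ and $C_\omega\to H$ for $\omega\in\Omega$. These all follow from $G$, by \eqref{eq:split}, Lemma~\ref{lem:seed} and $(\to_R)$.\qed
\end{proof}

\section{Lower Bound}\label{sec:lower}

\subsection{Proof Outline}

Following Hrube\v{s}, we turn a proof into a monotone circuit and apply this result.

\begin{theorem}[Alon and Boppana \cite{alon}]\label{thm:ab}
Let $k=\lfloor\sqrt n\rfloor$. A monotone circuit on $n$-vertex graphs that accepts all $(k+1)$-cliques and rejects all $k$-colourable graphs has size $2^{\Omega(n^{1/4})}$.
\end{theorem}

Each use of $(\to_R)$ gives a constraint that forces an implication to be true. For an intuitionistic proof, the circuit just computes the least solution. Uses of $({\ex}_L)$ give constraints in the opposite direction. We solve these by alternating least and greatest solutions, one for each level. A constraint is justified only once those of the earlier lines hold, so each level must also record how far along the proof it has come.

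\subsection{Points and Constraints}

Fix a proof of $G\vdash H$ with $N$ lines and interleaving depth at most $d$. Let $s$ be $N$ plus the size of $G\vdash H$.

We may assume that the proof has $O(s)$ distinct subformulae. Call a formula \emph{essential} if it is a constant, a subformula of $G$ or $H$, or the principal formula of a logical rule in the proof. Put $\varphi^*:=\bot$ if $\varphi$ is not essential. Otherwise let ${}^*$ commute with the main connective of $\varphi$, or fix $\varphi$ if it is an atom or constant. This map preserves all inferences and the last line, and does not increase levels.

\begin{definition}[Points]
The coordinates are the atoms, implications and exclusions that occur as subformulae in the proof. A point is a map $z$ from coordinates to $\{0,1\}$. It determines evaluations $\ell_z$, $u_z$ and $\mu_z$. All three agree with $z$ on atoms and treat $\top,\bot,\wedge,\vee$ classically. The evaluation $\mu_z$ agrees with $z$ on all coordinates. The evaluation $\ell_z$ reads $\ex$ as classical ``and not'', the evaluation $u_z$ reads $\to$ classically, and
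\begin{align*}
\ell_z(\varphi\to\psi)&:=(\neg\ell_z(\varphi)\vee\ell_z(\psi))\wedge z(\varphi\to\psi),\\
u_z(\varphi\ex\psi)&:=(u_z(\varphi)\wedge\neg u_z(\psi))\vee z(\varphi\ex\psi).
\end{align*}
The point is \textbf{lower} if it agrees with $\ell_z$ on all exclusions, and \textbf{upper} if it agrees with $u_z$ on all implications.
\end{definition}

Lower points satisfy $\ell_z\leq\mu_z$, and upper points satisfy $\mu_z\leq u_z$. Write $z^e$, $z^{<e}$ and $z^{\leq e}$ for the restrictions of $z$ to the indicated levels. In a lower point, level $0$ and the odd levels may be chosen freely, and each remaining $z^e$ is determined by $z^{<e}$. For upper points, the roles of odd and positive even levels are exchanged.

\begin{definition}[Constraints]
We list constraints $\kappa_1,\dots,\kappa_m$ on points. First come the constraints $1\leq z(\chi)$ for the conjuncts $\chi=(H\to\neg L_c\vee\neg L_{c'})$ of $G$. Then, in the order of the proof, come
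$$
\begin{array}{ll}
\mu_z(\bigwedge\Gamma)\leq z(\chi) & \quad\text{for each line } \Gamma\vdash\chi \text{ obtained by } (\to_R),\\[.5ex]
z(\chi)\leq\mu_z(\bigvee\Delta) & \quad\text{for each line } \chi\vdash\Delta \text{ obtained by } ({\ex}_L).
\end{array}
$$
Constraints of the last kind are \textbf{negative}, and the others are \textbf{positive}. The head is $z(\chi)$, the body is the other side, and the level is that of $\chi$.
\end{definition}

We have $m\leq s$. Positive constraints have odd level, and negative ones have even level. Each body is computed from $z$ by a monotone circuit of size $O(s)$.

\begin{lemma}\label{lem:constraints}
Suppose $z$ satisfies $\kappa_1,\dots,\kappa_{j-1}$. If $z$ is lower and $\kappa_j$ is negative, or if $z$ is upper and $\kappa_j$ is positive, then $z$ satisfies $\kappa_j$. A lower point satisfying all constraints has $\ell_z(G)\leq\ell_z(H)$.
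\end{lemma}
\begin{proof}
Let $z$ be lower. Every rule except $(\to_R)$ preserves truth under $\ell_z$. An instance of $(\to_R)$ does so too if its constraint holds, because $\ell_z\leq\mu_z$. Hence all lines before the first failing constraint are true under $\ell_z$. This gives the last claim. If $\kappa_j$ comes from a line $\chi\vdash\Delta$, then the premise of that line is true, so
$$z(\chi)=\ell_z(\chi)\leq\ell_z(\textstyle\bigvee\Delta)\leq\mu_z(\bigvee\Delta).$$
The argument for upper points is dual. Upper points also satisfy the initial constraints, since $\neg L_c\vee\neg L_{c'}$ is a classical tautology for $c\neq c'$.\qed
\end{proof}

\subsection{Monotone Interpolation}

\begin{lemma}[Interpolation]\label{lem:interpolation}
There is a map $f$ from assignments of the atoms to points, computed by a monotone circuit of size $s^{O(d)}$, with the following property. Every assignment $x$ extends to a lower point $z^-$ and to an upper point $z^+$, both satisfying all constraints, such that $z^-\leq f(x)\leq z^+$.
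\end{lemma}
\begin{proof}
\emph{Construction.} By downward induction on $e=d,\dots,1$, we define monotone maps $h^e_j$ for $0\leq j\leq m$. Each takes values for the levels below $e$ and returns values for level $e$. Given values $y$ for the levels up to $e$, and $\mathbf j=(j_{e+1},\dots,j_d)$, let $f_{\mathbf j}(y)$ be the point obtained by extending $y$ using $h^{e+1}_{j_{e+1}},\dots,h^d_{j_d}$ in turn.

A \emph{test} for $(e,j)$ is a pair $(\mathbf j,i)$ such that $\kappa_i$ has level $e$ and
$$j\geq j_{e+1}\geq\dots\geq j_d\geq i .$$
For $e=d$ this just says $j\geq i$. Given values $y$ for the levels below $e$, a vector $b$ for level $e$ \emph{passes} the test if $f_{\mathbf j}(y,b)$ satisfies $\kappa_i$. Let $h^e_j(y)$ be the least $b$ passing all tests for $(e,j)$ if $e$ is odd, and the greatest such $b$ if $e$ is even.

The head of each test is a coordinate of $b$, and its body is monotone in $(y,b)$. So $h^e_j(y)$ exists, is monotone in $y$, and is reached by $O(s)$ rounds of monotone iteration. Let $T_e$ be the size of a circuit computing all the $f_{\mathbf j}(y)$ from the levels up to $e$. One round needs one copy of this circuit and $s^{O(d)}$ further gates. Thus $T_{e-1}\leq O(s^2)(T_e+s^{O(d)})$, and so $T_0=s^{O(d)}$. We take $f:=f_{(m,\dots,m)}$.

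\smallskip
\emph{Stability.} We claim:
\begin{equation}\label{eq:stable}
\begin{array}{l}
\text{if } \kappa_j \text{ is negative, then } h^e_j=h^e_{j-1} \text{ for odd } e;\\
\text{if } \kappa_j \text{ is positive, then } h^e_j=h^e_{j-1} \text{ for even } e.
\end{array}
\end{equation}
We prove the first statement by downward induction on $e$; the second is dual. Every test for $(e,j-1)$ is a test for $(e,j)$. Conversely, let $(\mathbf j,i)$ be a test for $(e,j)$, and obtain $\mathbf j'$ by lowering all entries $j$ to $j-1$. Since $\kappa_i$ is positive, $i<j$, so $(\mathbf j',i)$ is a test for $(e,j-1)$. At higher even levels, $h_j\leq h_{j-1}$ because there are more tests. At higher odd levels, $h_j=h_{j-1}$ by induction. Hence $f_{\mathbf j}\leq f_{\mathbf j'}$, and a vector passing $(\mathbf j',i)$ also passes $(\mathbf j,i)$.

\smallskip
\emph{Schedules.} Fix $x$. A \emph{schedule} is a sequence $\mathbf j$ with $m\geq j_1\geq\dots\geq j_d\geq0$. Its point is the lower point $z$ extending $x$ with $z^e=h^e_{j_e}(z^{<e})$ for all odd $e$. Call the schedule \emph{good at $e$} if $z^e\leq h^e_{j_e}(z^{<e})$, and \emph{good} if it is good at every $e$. Goodness at $e$ depends only on $j_1,\dots,j_e$. If the schedule is good at all levels above $e$, monotonicity gives
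\begin{equation}\label{eq:dominate}
z\leq f_{(j_{e+1},\dots,j_d)}(z^{\leq e}).
\end{equation}

The point of a good schedule satisfies every $\kappa_i$ with $i\leq j_d$, by induction on $i$. If $\kappa_i$ is negative, use Lemma~\ref{lem:constraints}. If $\kappa_i$ is positive of level $e$, then $z^e$ passes the test $((j_{e+1},\dots,j_d),i)$, and \eqref{eq:dominate} applies.

\smallskip
\emph{Every schedule is good.} Otherwise, take the lexicographically least schedule $\mathbf j$ that is not good, and a level $e$ at which it fails. Then $e$ is even. Put $j:=j_e$. We have $j>0$, since $h^e_0$ returns the all-one vector. All schedules beginning with $j_1,\dots,j_{e-1},j-1$ are good, and their points have the same levels up to $e$ as the point of $\mathbf j$. So $h^e_j\neq h^e_{j-1}$, and $\kappa_j$ is negative by \eqref{eq:stable}.

Let $\mathcal K$ be the set of schedules beginning with $j_1,\dots,j_e$. Given $\mathbf k\in\mathcal K$, lower to $j-1$ all entries $j$ in positions $e,\dots,d$. The result is a good schedule, and by \eqref{eq:stable} it has the same point. That point therefore satisfies $\kappa_i$ for $i\leq\min(k_d,j-1)$. Since $\kappa_j$ is negative, Lemma~\ref{lem:constraints} extends this to all $i\leq k_d$.

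We now show, by downward induction on $t=d,\dots,e$, that every $\mathbf k\in\mathcal K$ is good at $t$. Only even $t$ needs an argument. Let $z$ be the point of $\mathbf k$, and let $(\mathbf l,i)$ be a test for $(t,k_t)$. The schedule $(k_1,\dots,k_t,\mathbf l)$ belongs to $\mathcal K$. Its point $z'$ agrees with $z$ up to level $t$, and satisfies $\kappa_i$ by the previous paragraph. The induction hypothesis and \eqref{eq:dominate} give $z'\leq f_{\mathbf l}(z^{\leq t})$. As $\kappa_i$ is negative and its head is the same in these two points, $z^t$ passes the test. So $z^t$ passes all tests for $(t,k_t)$, and lies below the greatest vector that does. The case $t=e$ contradicts the choice of $\mathbf j$.

\smallskip
Take $z^-$ to be the point of $(m,\dots,m)$. It satisfies all constraints, and $z^-\leq f(x)$ by \eqref{eq:dominate}. The construction of $f$ and Lemma~\ref{lem:constraints} are symmetric under exchanging $\leq$ with $\geq$, lower with upper, positive with negative, and the roles of odd and even levels. So the same argument gives $z^+$.\qed
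\end{proof}

\subsection{Main Lower Bound Proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If an $\LB$ proof of $G_n\vdash H_n$ has $N$ lines and interleaving depth $d$, then $d\log(N+n)=\Omega(n^{1/4})$.
\end{theorem}
\begin{proof}
Let $f_c$ be the coordinate $\neg L_c$ of the map in Lemma~\ref{lem:interpolation}. If $x$ satisfies $L_c$ classically, then $z^+(\neg L_c)=0$, and so $f_c(x)=0$.

Choose an ordered $(k+1)$-clique for each block, uniformly and independently. Define $x$ by letting $r^c$ encode the clique of block $c$, letting $\bar r^c$ be the complement of $r^c$, letting $p^c$ be the edges of that clique, and making all of $q$ false. Then $x$ satisfies every copy of $\alpha$. If $\ell_{z^-}(H)=0$, the initial constraints give $\ell_{z^-}(G)=1$, contrary to Lemma~\ref{lem:constraints}. Hence $z^-(\neg L_c)=1$ for some $c$, and so $f_c(x)=1$.

By averaging, we can fix a block $c$ and the cliques of all other blocks so that $f_c(x)=1$ with probability at least $1/|\Bl|$. In the circuit for $f_c$, fix the other blocks accordingly, make all of $r^c$ and $\bar r^c$ true, and make $q$ false. What remains is a monotone circuit in $p^c$ that accepts at least a $1/|\Bl|$ fraction of the cliques. It rejects every $k$-colourable graph, because raising $q$ to a colouring makes $L_c$ true.

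Take the disjunction of $n|\Bl|$ copies of this circuit, each under an independent random permutation of the vertices. A given clique is missed with probability at most $e^{-n}$, and there are at most $2^n$ cliques. So some such disjunction accepts all cliques, and it still rejects all $k$-colourable graphs. Its size is $n|\Bl|\,s^{O(d)}=(N+n)^{O(d)}$. Theorem~\ref{thm:ab} completes the proof.\qed
\end{proof}

\begin{corollary}[Speed-up]
The intuitionistic sequents $G_n\vdash H_n$ have $\LB$ proofs with $n^{O(1)}$ symbols. Every $\LI$ proof of them has $2^{\Omega(n^{1/4})}$ lines. Every family of $\LB$ proofs of them with polynomially many lines has interleaving depth $\Omega(n^{1/4}/\log n)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, noting that these $\LI$ proofs have interleaving depth $1$.\qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

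Although $\BiInt$ is conservative over $\Int$, exclusion cannot be removed from proofs of intuitionistic sequents at polynomial cost. Nor can the interleaving of implication and exclusion be reduced to any fixed depth at polynomial cost, even if all cuts of that depth are allowed. The interaction that obstructs cut elimination is thus also a source of exponentially shorter proofs.

Our lower bound gives nothing once the interleaving depth reaches $n^{1/4}$, and we leave open a superpolynomial lower bound on the size of unrestricted $\LB$ proofs. We also do not know the least depth at which our sequents have short proofs. Finally, both arguments rest on having one connective that looks forwards and one that looks backwards. It would be interesting to carry them over to tense logics and to description logics with inverse roles.

\end{document}
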